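\documentclass[runningheads,envcountsame,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}[1]{\mathbf{E}\left[#1\right]}
\renewcommand{\Pr}[1]{\mathbf{Pr}\left[#1\right]}

\begin{document}

\title{The Price of Determinism in Wedge Sampling for Budgeted Maximum Inner Product Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Price of Determinism in Wedge Sampling}
\institute{}
\maketitle

\begin{abstract}
Wedge sampling answers a top-$k$ maximum inner product search (MIPS) query on $n$ non-negative points in $\R^d$, to constant relative accuracy, with $O(N\log n)$ random samples. Here $N$ is the sum of all inner products divided by the $k$th largest one.
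Its deterministic variant dWedge does well in experiments but has no guarantee.
We ask what budget a deterministic query algorithm needs to reach, say, 90\% recall on \emph{every} query.
First, we show that dWedge needs $\Theta(N^2d/k)$ samples and that the best rule on sorted coordinate lists needs $\Theta(Nd)$ operations.
Second, we propose \emph{pWedge}, which orders the lists at random once, at the pre-processing cost of dWedge.
With high probability, it then serves all queries with budget $O(N(d/k+\log n))$.
Hence determinism at query time costs only a constant factor once $k\ge d/\log n$.
Third, for smaller $k$ we prove a lower bound that matches up to logarithmic factors, including the dependence on the accuracy.
It holds for any index of $O(d)$ sequentially read lists, whatever they contain.

\keywords{Budgeted Maximum Inner Product Search \and Sampling \and Derandomization \and Lower Bounds}
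\end{abstract}

\section{Introduction}

In top-$k$ maximum inner product search (MIPS), we store points $\bx_1,\ldots,\bx_n\in\R^d$ and must report, for a query $\bq\in\R^d$, the $k$ points with the largest values
$$z_i=\bx_i\cdot\bq \enspace .$$
A \emph{budgeted} solver~\cite{LP,Yu} spends a prescribed number of operations on screening, which selects a few candidates, and then ranks the candidates by their exact inner products.

Lorenzen and Pham~\cite{LP} make two contributions to this problem.
The first is an analysis of wedge sampling~\cite{CL} on non-negative inputs.
Let $z=\sum_i z_i$, let $\tau$ be the $k$th largest inner product, and let $N=z/\tau$.
They prove that $O(N\log n)$ random samples separate the top-$k$ points from those that are smaller by a constant factor.
The second is dWedge, which replaces the random samples by a scan of the largest entries of each coordinate.
It reads memory sequentially, always gives the same answer to the same query, and is the more accurate method in their experiments.
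However, their theorem does not apply to it.

A deterministic method that fails on some user's query fails whenever that query is asked.
The appropriate guarantee is therefore one that holds for all queries, which leads to the following question:

\medskip
{\em How large a budget does a deterministic query algorithm need to retrieve all but a few of the top-$k$ points on every query, and does dWedge achieve this budget?}
\medskip

We count a returned point as an \emph{error} if its inner product is below $(1-\eps)\tau$, and we ask for fewer than $m$ errors.
For indexes that are read as lists, and for $m$ up to about $d/\log n$, the answer is
\begin{equation}\label{eq:answer}
\tilde\Theta\left(\frac{Nd}{1+\eps^2m}\right) \enspace ,
\end{equation}
where the tilde hides factors polylogarithmic in $n$, $d$, $N$ and $1/\eps$.
Informally, a query has $d$ degrees of freedom with which to exploit the index.
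They suffice to hide one point from almost any budget, but a query that hides $m$ points has to divide them among these points, provided that the index is well designed.
A sorted index does not have this property.

\subsection{Prior art and its limit on guarantees for all queries}

Wedge sampling~\cite{CL,LP}, diamond sampling~\cite{Diamond}, and later sampling, bandit and projection methods~\cite{Ding,Pham,Tiwari} are analyzed for one query at a time; see~\cite{Bruch} for a survey.
The recent recall guarantees of Loh and Lee~\cite{LL} likewise require the query to be independent of the randomness in the index.
Cherapanamjeri and Nelson~\cite{CN} allow dependent queries in distance estimation, but use fresh randomness for each query.
One can fix the randomness by a union bound over all queries, which multiplies the budget by about $d$.

On the deterministic side, dWedge, Greedy-MIPS~\cite{Yu} and the threshold algorithm~\cite{FLN} all scan sorted coordinate lists.
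Cutting these lists at a common threshold, as in distributed top-$k$ search~\cite{CW}, gives the exact answer with $O(Nd)$ operations.
We know of no earlier guarantee for all queries that improves on $Nd$ when some errors are allowed.

The closest lower bounds concern deterministic search for a single near neighbor.
Liu~\cite{Liu} combines the richness method~\cite{MNSW} with isoperimetry, P\u{a}tra\c{s}cu and Thorup~\cite{PT} add a direct-sum theorem, and Yin~\cite{Yin} treats the average case.
Our lower bound follows this line, and for $m=1$ it is close to Liu's argument.
The new difficulty is to force many errors with one query and to obtain the product $\eps^2m$ in~\eqref{eq:answer}.
Loh and Lee~\cite{LL} show that a deterministic rule must probe all but $m$ of the hidden cells in their probe model.
In contrast, our index may store any function of the data, and $m$ errors then save a \emph{factor} of $m$.

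\subsection{Our contribution}

\begin{enumerate}
\item We determine the worst-case budget of dWedge, which is $\Theta(N^2d/m)$ for constant $\eps$.
We also show that every deterministic rule on sorted lists needs $\Omega(Nd)$ operations to find even one of the top-$k$ points.

\item We propose \emph{pWedge}, which changes the order of the lists and the counter increments of dWedge.
Its index is drawn once in $O(dn\log n)$ time.
With high probability, the budget $O(N(d/m+\log n)/\eps^2)$ then gives fewer than $m$ errors on all queries (Theorem~\ref{thm:main}).
We extend the analysis to negative inputs.
A second construction uses no randomness at all and still improves polynomially on $Nd$, but it is not optimal and takes quadratic pre-processing time.

\item We prove the lower bound in~\eqref{eq:answer} for every index made of $O(d)$ sequentially read bit strings, with unlimited space and computation (Theorem~\ref{thm:lower}).
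\end{enumerate}

Table~\ref{tab:summary} collects these bounds. All of our results are theoretical.

\begin{table}[t]
\caption{Budget for fewer than $m$ errors, for small constant $\eps$. The theorems give the ranges of the parameters.}\label{tab:summary}
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Method & Valid for & Budget & Reference\\ \hline
Wedge sampling & one query & $O(N\log n)$ & \cite{LP}\\ \hline
dWedge & all queries & $\Theta(N^2d/m)$ & Theorem~\ref{thm:dwedge}\\ \hline
Best rule on sorted lists & all queries & $\Theta(Nd)$ & Proposition~\ref{prop:sorted}\\ \hline
pWedge & all queries & $O(N(d/m+\log n))$ & Theorem~\ref{thm:main}\\ \hline
Index built deterministically & all queries & $\tilde O(N(d/\sqrt m+d^{3/4}))$ & Theorem~\ref{thm:explicit}\\ \hline
Any list scheme & all queries & $\Omega(Nd/m)$ & Theorem~\ref{thm:lower}\\ \hline
\end{tabular}
\end{table}

\section{Notation and Preliminaries}

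The points are the rows of $\bX=(x_{ij})\in\R^{n\times d}$, where $n\ge2$.
Unless stated otherwise, $\bX$ and $\bq$ are non-negative and $\tau>0$.
In particular, $N\ge k$.
Let $c_j=\sum_i|x_{ij}|$ and $p_{ij}=|x_{ij}|/c_j$; the algorithms skip zero entries and zero columns.
Running times count arithmetic operations.

\subsection{Wedge Sampling and dWedge}

A wedge sample picks column $j$ with probability $c_jq_j/z$ and then row $i$ with probability $p_{ij}$.
Out of $S$ samples, the expected shares of column $j$ and of point $i$ are
$$s_j=Sc_jq_j/z \qquad\text{and}\qquad \mu_i=\sum_j s_jp_{ij}=Sz_i/z \enspace .$$
The counter $C_i$ records the samples of point $i$, and the $B\ge k$ points with the largest counters become the candidates.
By~\cite[Theorem~1]{LP}, if
\begin{equation}\label{eq:LP}
S\ge\frac{3z\ln n}{(\sqrt{\tau_1}-\sqrt{\tau_2})^2} \enspace ,
\end{equation}
where $\tau_1>\tau_2>0$, then with probability at least $1-1/n$ all points with $z_i\ge\tau_1$ have larger counters than all points with $z_i\le\tau_2$.

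dWedge visits column $j$ in decreasing order of $x_{ij}$ and adds $\lceil s_jp_{ij}\rceil$ to $C_i$.
It leaves the column as soon as these increments sum to more than $s_j$.

\subsection{Measuring Errors}

Fix $\eps\in(0,1)$ and $1\le m\le k$.
A point is \emph{acceptable} if $z_i\ge(1-\eps)\tau$.
A candidate set \emph{makes $m$ errors} if it contains at most $k-m$ acceptable points.
This corresponds to the approximate recall used in benchmarks~\cite{ABF}.
When the $(k+1)$th inner product is below $(1-\eps)\tau$, the errors are exactly the missed top-$k$ points.

For $I\subseteq[n]$ we write $C(I)=\sum_{i\in I}C_i$ and $\mu(I)=\sum_{i\in I}\mu_i$.
The following observation lets us control sums of counters instead of single counters.

\begin{lemma}\label{lem:witness}
If the $B\ge k$ points with the largest counters make $m$ errors, then there are disjoint sets $I,J$ of size $m$ with
$$\mu(I)\ge mS/N,\qquad \mu(J)<(1-\eps)mS/N,\qquad C(J)\ge C(I) \enspace .$$
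\end{lemma}
\begin{proof}
The $k$ largest counters include a set $J$ of $m$ unacceptable points.
They therefore exclude a set $I$ of $m$ true top-$k$ points. \qed
\end{proof}

\section{Deterministic Wedge Sampling for Budgeted Top-$k$ MIPS}

We begin with the worst case of dWedge and of sorted lists in general.
We then present pWedge and its analysis, and finally an index that is built without randomness.

\subsection{Analysis of dWedge}

\begin{theorem}\label{thm:dwedge}
If $S\ge4N^2d/(\eps^2m)$, then dWedge makes fewer than $m$ errors.
Conversely, let $\eps\le1/2$, $d\ge7$, $N\ge6k$ and $0<S\le N^2d/(24m)$.
There is an instance with $z/\tau=N$ in which only the top-$k$ points are acceptable and $m$ of them receive no sample.
\end{theorem}
\begin{proof}
Let $I,J$ be as in Lemma~\ref{lem:witness}, and call $s_jp_{ij}$ the mass of an entry.
Suppose that dWedge leaves column $j$ after $r$ entries and that the largest unread mass is $a>0$.
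Then $r\le s_j/a$.
Rounding adds less than one to each increment, so the total unread mass is less than $r$.
Hence the unread mass of $I$ in this column is at most $\min(ma,s_j/a)\le\sqrt{ms_j}$.
By the Cauchy--Schwarz inequality, $C(I)\ge\mu(I)-\sqrt{mdS}$.
Since also $C(J)\le\mu(J)+md$, we obtain
$$\eps mS/N<\sqrt{mdS}+md \enspace .$$
If $S\ge4N^2d/(\eps^2m)$, then, using $N\ge m$, each term on the right is at most half of the left side. This proves the first claim.

For the converse, put $s=S/d$, $a=s/N$ and $M=\lfloor N/6\rfloor$, so that $M\ge k$ and $M>N/12$.
Let $b=2a$ if $a\le1/4$, and otherwise let $b$ be the least element of $\mathbb Z+1/2$ larger than $a$.
Then $a<b\le3a$ and $\lceil b\rceil\ge b+1/2$.

Each column has sum $s$.
It contains $m$ entries of value $a$ and $M$ entries of value $b$.
The remainder $s-ma-Mb\ge Na/3\ge2a$ is split into equal entries in $(a,2a]$.
The entries of value $a$ belong to the same $m$ points in all columns, and $k-m$ of the entries of value $b$ belong to the same $k-m$ points in all columns.
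Every other entry belongs to a point with no other non-zero coordinate.

For $\bq=(1,\ldots,1)$ we have $\tau=da$, $z/\tau=N$, $s_j=s$ and $s_jp_{ij}=x_{ij}$.
Points outside the top-$k$ have $z_i\le3a<\tau/2$.
In each column, the entries larger than $a$, when rounded up, sum to at least $s-ma+M/2$.
This exceeds $s$ because $ma\le N/24<M/2$.
Thus dWedge never reaches an entry of value $a$. \qed
\end{proof}

\textbf{Drawback of sorting:}
The quadratic dependence on $N$ is caused by the stopping rule and is easy to remove.
The factor $d$ is not, because sorting may put all top-$k$ points deep in the lists together.
The first part of the next statement is the known threshold idea~\cite{CW}.

\begin{proposition}\label{prop:sorted}
Given an upper bound $N$ on $z/\tau$, sorted lists yield the exact top-$k$ with $O(Nd)$ operations.
Conversely, let $\eps<1/3$, $d\ge3$ and $N\ge8k$.
Suppose that a deterministic algorithm knows the norms $c_j$, reads at most $Nd/128$ entries by sorted or random access, and returns at most $N/32$ candidates.
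Then it makes $k$ errors on some instance with $z/\tau\le N$.
\end{proposition}
\begin{proof}
Take $S=2Nd$, read each list while $s_jp_{ij}\ge1$, and add $s_jp_{ij}$ to $C_i$.
This reads at most $S+d$ entries and gives $\mu_i-d\le C_i\le\mu_i$.
Every top-$k$ point has $C_i\ge d$.
At most $2N$ counters are that large, and we rank all of these points.

For the converse, let $M=\lfloor N/4\rfloor\ge\max(2k,N/8)$ and $\bq=(1,\ldots,1)$.
For each column, create $M$ points with value $3$ there and $0$ elsewhere.
Add $M$ pairs of points equal to $(1,\ldots,1)$, and run the algorithm.
It makes at most $Md/16$ accesses, so it reads beyond the entries of value $3$ in at most $d/16$ lists.
At most $M/4$ pairs receive more than $d/4$ random accesses, and at most $M/4$ pairs contain a candidate.
Choose $k$ of the other pairs.
Each is unread in at least $d/2$ columns, and there we change its two entries to $2$ and $0$, always raising the same point.
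The norms and the run are unchanged.
Now $k$ non-candidates have $z_i\ge3d/2$, all other points have $z_i\le d$, and $z/\tau\le10M/3\le N$. \qed
\end{proof}

\subsection{pWedge: Wedge Samples Drawn in Advance}

Imagine that column $j$ emits wedge samples as a Poisson process of rate one, and that a query observes this process until time $s_j$.
The process does not depend on the query, so it can be drawn in advance.
We store only the time $t_{ij}$ at which point $i$ first appears, and replace its later appearances by their expected number.
The contribution of column $j$ to point $i$ at time $s$ is thus
$$W_{ij}(s)=\begin{cases}1+p_{ij}(s-t_{ij}) & \text{if } t_{ij}\le s,\\ 0&\text{otherwise,}\end{cases}$$
and $C_i=\sum_jW_{ij}(s_j)$.
Algorithm~\ref{alg:pwedge} gives the details.
Sorting by exponential times is a standard way to sample without replacement~\cite{Cohen,ES}.
What we add is the guarantee that one such order serves all queries.

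\begin{algorithm}[t]
\KwData{Norms $c_j$; independent exponential times $t_{ij}$ of rate $p_{ij}$, drawn once; for each column $j$, a list of its entries in increasing order of $t_{ij}$; the query $\bq$ and the budgets $S$ and $B$.}
\KwResult{A set of $B$ candidates.}
Compute $z=\sum_jc_jq_j$ and $s_j=Sc_jq_j/z$ for all $j$.\\
\ForEach{column $j$}{
\While{the next entry $i$ of list $j$ exists and has $t_{ij}\le s_j$}{
Add $1+p_{ij}(s_j-t_{ij})$ to $C_i$.}}
Return $B$ points with the largest counters.
\caption{pWedge Screening}\label{alg:pwedge}
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix $\bX$ and $\eps$.
With probability at least $1-2/n$ over the index, the following holds for all queries $\bq$, all $S>0$ and all $1\le m\le k\le B\le n$.
pWedge reads at most $2S+3d+2\ln n$ entries, and it makes fewer than $m$ errors if
\begin{equation}\label{eq:main}
S\ge\frac{z\left(\sqrt{3\ln n}+\sqrt{d/m}\right)^2}{(\sqrt{\tau_1}-\sqrt{\tau_2})^2},
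\qquad\text{where }\tau_1=\tau,\ \tau_2=(1-\eps)\tau \enspace .
\end{equation}
In particular, $S\ge8N(d/m+3\ln n)/\eps^2$ suffices.
\end{theorem}

A query affects the counters only through the times $s_j$ at which it stops reading.
We allow it to stop each list at the worst possible moment and show that it gains only a constant per list.
For $\bl\in\R^n$ define
$$F_j(\bl)=\sup_{s\ge0}\ \sum_{i=1}^n\Big(\lambda_iW_{ij}(s)-(e^{\lambda_i}-1)p_{ij}s\Big) \enspace .$$
We use Ville's inequality (see~\cite{HRMS}): a non-negative right-continuous martingale that starts at $1$ has supremum at least $a$ with probability at most $1/a$.

\begin{lemma}\label{lem:sup}
For every $\bl\in\R^n$ and $x>0$,
$$\Pr{F_j(\bl)\ge x}\le e^{-x}\qquad\text{and}\qquad
\mathbf{Pr}\Big[\sum_jF_j(\bl)>(\sqrt d+\sqrt x)^2\Big]\le e^{-x} \enspace .$$
\end{lemma}
\begin{proof}
If $\Pi$ is a Poisson process of rate $p$, then $\exp(\lambda\Pi(s)-(e^\lambda-1)ps)$ is a martingale.
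Stopping it at the first jump shows that
$$M_{ij}(s)=\exp\Big(\lambda_i\mathbf 1[t_{ij}\le s]-(e^{\lambda_i}-1)p_{ij}\min(s,t_{ij})\Big)$$
is a martingale. By independence, so is $\prod_iM_{ij}(s)$. Moreover,
\begin{align*}
\lambda_iW_{ij}(s)-(e^{\lambda_i}-1)p_{ij}s
&=\ln M_{ij}(s)-(e^{\lambda_i}-1-\lambda_i)\,p_{ij}\max(s-t_{ij},0)\\
&\le\ln M_{ij}(s) \enspace .
\end{align*}
Ville's inequality gives the first claim.

The variables $F_j(\bl)$ are independent, and their tail bound implies that
$\E{e^{\theta F_j(\bl)}}\le1/(1-\theta)\le e^{\theta/(1-\theta)}$ for $0<\theta<1$.
Take $\theta=\sqrt x/(\sqrt d+\sqrt x)$.
By Markov's inequality, the second probability is at most $\exp(\sqrt{dx}-\sqrt x(\sqrt d+\sqrt x))=e^{-x}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:sup} with $\bl=(1,\ldots,1)$ and $x=\ln n$.
Except with probability $1/n$, all queries and budgets satisfy
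$\sum_iC_i\le(e-1)S+2d+2\ln n$.
Every entry read, except at most one per list, adds at least $1$ to this sum.
This bounds the number of entries read.

Let $\beta=\sqrt{1-\eps}$ and $\lambda=\ln(1/\beta)$.
For disjoint sets $I,J$ of equal size $m$, let $\bl^{I,J}$ equal $-\lambda$ on $I$, $\lambda$ on $J$, and $0$ elsewhere.
Apply Lemma~\ref{lem:sup} to each of these vectors with $x=3m\ln n$.
The failure probabilities sum to at most
$n(n-1)n^{-3}+\frac14\sum_{m\ge2}n^{-m}\le1/n$.
We may therefore assume that, for all $m,I,J$,
\begin{equation}\label{eq:event}
\sum_jF_j(\bl^{I,J})\le\left(\sqrt d+\sqrt{3m\ln n}\right)^2 \enspace .
\end{equation}
Suppose that pWedge makes $m$ errors on some query, and take $I,J$ from Lemma~\ref{lem:witness}.
Evaluating the $j$th supremum at $s_j$ gives
\begin{align*}
\sum_jF_j(\bl^{I,J})&\ge\lambda\big(C(J)-C(I)\big)+(1-\beta)\mu(I)-(1/\beta-1)\mu(J)\\
&>\frac{mS}{N}\big(1-\beta-(1/\beta-1)\beta^2\big)=\frac{mS}{z}(\sqrt{\tau_1}-\sqrt{\tau_2})^2 \enspace .
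\end{align*}
Under~\eqref{eq:main} this contradicts~\eqref{eq:event}.
The last statement of the theorem follows from $1-\beta\ge\eps/2$. \qed
\end{proof}

\textbf{Comparison to wedge sampling:}
Condition~\eqref{eq:main} is condition~\eqref{eq:LP} with $\sqrt{d/m}$ added to $\sqrt{3\ln n}$.
For example, the Yahoo data set of~\cite{LP} has $n=624{,}961$ and $d=300$.
On non-negative data of this size, fewer than $10$ errors on \emph{all} queries cost about $3.5$ times the budget that~\eqref{eq:LP} prescribes for no error on \emph{one} query.
A similar trade-off between the number of samples and the number of exceptions is known for dispersers and extractors~\cite{RT}.

\textbf{Time complexity:}
As for dWedge, the index takes $O(dn\log n)$ time and $O(dn)$ space.
It does not depend on $S$, $k$, $m$ or $\eps$.
With linear-time selection among the touched counters, screening takes $O(S+d+\log n+B)$ time.
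Ranking takes $O(dB)$ time and is unnecessary when $B=k$.

\textbf{Precision:}
The times $t_{ij}$ can be rounded up to integers.
The contribution of an entry then lies between $W_{ij}(\max(s_j-1,0))$ and $W_{ij}(s_j)$.
Apply Lemma~\ref{lem:sup} separately to $I$, at the earlier times, and to $J$, at the times $s_j$.
This doubles the right side of~\eqref{eq:event} and lowers $\mu(I)$ by at most $d$, so the required $S$ at most triples.
For a given $S$, entries with $t_{ij}>S$ can be dropped.
If the $x_{ij}$ are $O(\log n)$-bit integers, a list entry therefore takes $O(\log(nS))$ bits.

\textbf{General inputs:}
We use the sign trick of~\cite{Diamond,LP}: run pWedge on absolute values and multiply each increment by $\sgn(x_{ij})\sgn(q_j)$.
Let $\bar z_i=\sum_j|x_{ij}q_j|$, $\bar z=\sum_i\bar z_i$ and $\alpha=\max_i\bar z_i$.

\begin{theorem}\label{thm:signed}
Fix $\bX\in\R^{n\times d}$ and $\eps$.
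With probability at least $1-3/n$, the following holds for all $\bq\in\R^d$ with $\bar z>0$ and all $S,m,k$.
pWedge reads at most $2S+3d+2\ln n$ entries, and:
\begin{enumerate}
\item if $S\ge24\bar z(d/m+2\ln n)/(\eps^2\alpha)$, then fewer than $m$ of the $k$ largest counters belong to points with $z_i<\tau-\eps\alpha$;
\item if $S\ge16(n+d)/\eps^2$, then $\|(\bar z/S)\,C-\bX\bq\|_1\le\eps\bar z$.
\end{enumerate}
\end{theorem}
\begin{proof}
Signs do not affect which entries are read.
Fix $\bl\in[-1,1]^n$, and let $F_j^*$ be the larger value of $F_j$ at the two vectors $\pm(\lambda_i\,\sgn(x_{ij}))_{i}$.
Then $\Pr{F_j^*-\ln2\ge x}\le e^{-x}$.
As in Lemma~\ref{lem:sup}, we have $\sum_jF_j^*\le d\ln2+(\sqrt d+\sqrt x)^2\le3d+2x$ except with probability $e^{-x}$.
Since $e^y-1\le y+y^2$ for $|y|\le1$, all queries then satisfy
\begin{equation}\label{eq:signed}
\sum_i\lambda_i\Big(C_i-\frac{Sz_i}{\bar z}\Big)-\sum_i\lambda_i^2\,\frac{S\bar z_i}{\bar z}\le3d+2x \enspace .
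\end{equation}
For the first claim, use the vectors $\bl^{I,J}$ with $\lambda=\eps/4$ and $x=3m\ln n$.
A failure gives, as in Lemma~\ref{lem:witness}, sets with $C(J)\ge C(I)$, $z_i\ge\tau$ on $I$, and $z_i<\tau-\eps\alpha$ on $J$.
The left side of~\eqref{eq:signed} then exceeds $(\lambda\eps-2\lambda^2)mS\alpha/\bar z=\eps^2mS\alpha/(8\bar z)$, a contradiction.

For the second claim, use all $\bl\in\{\pm\eps/2\}^n$ with $x=2n$, which fails with probability at most $2^ne^{-2n}\le1/n$.
Choosing the signs of the deviations gives
$\sum_i|C_i-Sz_i/\bar z|\le\eps S/2+(6d+8n)/\eps\le\eps S$. \qed
\end{proof}

\subsection{Building an Index without Randomness}

pWedge needs random bits during pre-processing.
Without them, we can still break the bound $Nd$ in polynomial time.
We use pipage rounding~\cite{AS} to keep the rounding errors of any two points nearly uncorrelated, and then argue as in the Johnson bound for codes.

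\begin{theorem}\label{thm:explicit}
Let $S\ge1$ and $d'=d(1+\lceil\log_2S\rceil)$.
A deterministic algorithm builds in $O(n^2d')$ time an index with deterministic screening time $O(S+d+B)$ that makes fewer than $m$ errors on every query with
$$S\ge\frac{2N}{\eps}\left(\frac{d'}{\sqrt m}+2(d')^{3/4}(\ln n)^{1/4}\right) \enspace .$$
\end{theorem}
\begin{proof}
For each of the $d'$ pairs $u=(j,\ell)$ with $0\le\ell\le\lceil\log_2S\rceil$, we round every coordinate of $(2^\ell p_{ij})_{i}$ to its floor or ceiling, preserving the sum $2^\ell$.
Let $\delta_{iu}\in[-1,1]$ be the rounding errors and $\delta_i=(\delta_{iu})_u$.
We process the pairs in turn and maintain the weights
$\omega_{ii'}=\prod_u(1+\lambda\delta_{iu}\delta_{i'u})$ over the processed pairs, where $\lambda=\min(1/2,\sqrt{2\ln n/d'})$.

To round the next vector, consider $f(v)=\sum_{i<i'}\omega_{ii'}v_iv_{i'}$ as a function of its error $v$, starting at $v=0$.
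As long as some coordinate is fractional, two are.
Moving these two in opposite directions preserves the sum, and $f$ is concave along this line.
We can thus move until one of them is an integer without increasing $f$.
After at most $n$ moves of $O(n)$ time each, the vector is integral and $f(v)\le0$.

Consequently $\sum_{i<i'}\omega_{ii'}$ never increases, and every final weight is at most $n^2$.
Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we have $\delta_i\cdot\delta_{i'}\le2\ln n/\lambda+\lambda d'$ for $i\ne i'$.
This is at most $4\sqrt{d'\ln n}$ if $\lambda<1/2$.
If $\lambda=1/2$, the same bound follows from $\delta_i\cdot\delta_{i'}\le d'\le8\ln n$.

For each column, a query takes the least $\ell\ge0$ with $2^\ell\ge s_j$ and adds the rounded vector, scaled by $s_j/2^\ell\le1$, to the counters.
This vector has at most $2s_j+1$ non-zero entries.
For every set $I$ of size $m$,
$$|C(I)-\mu(I)|\le\Big\|\sum_{i\in I}\delta_i\Big\|_1\le\sqrt{d'}\left(md'+4m^2\sqrt{d'\ln n}\right)^{1/2}\le\frac{\eps mS}{2N} \enspace .$$
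The claim follows from Lemma~\ref{lem:witness}. \qed
\end{proof}

\section{A Matching Lower Bound}

This section shows that no other order of the lists, no compression and no other decoding rule can substantially improve on pWedge and Proposition~\ref{prop:sorted}.

\subsection{List Schemes}

A \emph{list scheme} maps the matrix $\bX$ to $L$ infinite bit strings in an arbitrary way.
Its screening procedure is deterministic and knows $\bq$ and all parameters.
In each step it chooses a string, based on everything seen so far, and reads the next bit of that string.
After at most $T$ steps it returns at most $B$ candidates.
The model contains dWedge, pWedge, Greedy-MIPS, and sequential scans of hash or quantization codes.
When $L=O(d)$, it does not contain large hash tables or search graphs.

\begin{theorem}\label{thm:lower}
For all $\rho\in(0,1/2]$ and $\kappa\ge1$ there is $c>0$ with the following property.
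Let $0<\eps\le1/10$, $n\ge N$, and
$$1\le m\le\lceil(1-\rho)k\rceil,\qquad k\le cN,\qquad m\ln(N/m)\le cd \enspace .$$
Every list scheme with $L\le\kappa d$, $B\le cN$ and $T\le cNd/(1+\eps^2m)$ makes $m$ errors on some $\bX\in\{0,1\}^{n\times d}$ and $\bq\in\{0,1\}^d$ with $z/\tau\le N$.
\end{theorem}

Define the \emph{cost} of a scheme as $T$, plus $Bd$ for ranking if $B>k$.

\begin{corollary}
Let $\eps\le1/10$, $m\le\lceil k/2\rceil$, $k/c\le N\le n$ and $m\ln n\le cd$ for a small constant $c$, and let the data be non-negative $O(\log n)$-bit integers.
Among list schemes with $O(d)$ lists that make fewer than $m$ errors whenever $z/\tau\le N$, the least cost is $\tilde\Theta(Nd/(1+\eps^2m))$.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}.
If $\eps^2m<1$, the upper bound is Proposition~\ref{prop:sorted}.
Otherwise use pWedge with integer times and $B=k$, and fix a successful index for each $\bX$.
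The norm $c_j$ is stored at the head of list $j$. \qed
\end{proof}

Sequential access enters the proof only through the next lemma, a variant of the richness lemma~\cite{MNSW}.

\begin{lemma}\label{lem:rect}
Consider a list scheme with $T\ge1$, a distribution on a finite set of matrices, and a finite set $\mathcal Q$ of queries.
For an integer $P\ge1$, let $R=\binom{L+P}{P}$ and $b=(L+P)\lceil T/P\rceil$.
There are a set $\mathcal X'$ of matrices with probability at least $2^{-b}/R$ and a set $\mathcal Q'\subseteq\mathcal Q$ of size at least $|\mathcal Q|/R$ such that, on $\mathcal X'\times\mathcal Q'$, the candidate set depends only on the query.
\end{lemma}
\begin{proof}
Let $u=\lceil T/P\rceil$.
A run that reads $\ell_a$ bits of string $a$ has the \emph{profile} $\pi=(\lfloor\ell_a/u\rfloor)_{a\le L}$.
Its coordinates sum to at most $P$, so there are at most $R$ profiles.
Label each matrix by its most frequent profile $\pi$ over $\mathcal Q$, together with the first $(\pi_a+1)u$ bits of each string $a$.
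There are at most $R2^b$ labels.
Let $\mathcal X'$ be the class of the most likely label, and let $\mathcal Q'$ consist of the queries with profile $\pi$ on one fixed member of $\mathcal X'$.
These runs read only bits in the label, so they are the same on all members of $\mathcal X'$. \qed
\end{proof}

We also need Marton's transportation inequality~\cite{Marton}.
Let $\KL(y)$ denote the relative entropy, in nats, of a random sign vector $y$ with respect to the uniform distribution.
The inequality states that every random $y\in\{\pm1\}^D$ can be coupled with a uniform vector so that their expected Hamming distance is at most $\sqrt{D\,\KL(y)/2}$.

\subsection{Proof of Theorem~\ref{thm:lower}}

We build a random data set together with many \emph{ideal queries}, each of which is correlated with $\Theta(m)$ points.
A Hadamard rotation makes the ideal queries independent, so a short label says little about a typical one.
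That query is therefore close to a query in $\mathcal Q'$ whose candidates were chosen without regard to the correlated points.

Choose $\theta\in(0,1)$ with $\theta\ln(2e/\theta)\le\rho/48000$, and then $\eta\in(0,1)$ with $2\eta\ln(e(1+\kappa/\eta))\le\theta^2/128$.
Throughout, $c$ is sufficiently small in terms of $\rho,\kappa,\theta,\eta$.
The hypotheses imply $m\le cd$, and in particular $d\ge1/c$.
We may assume $T\ge1$.

\textbf{Parameters:}
Let $k'=\min(k,2m)$, and let $h$ be the largest power of two not exceeding $\min(k',1/(100\eps^2))$. Put
$$g=\Big\lceil\frac{4k'}{h}\Big\rceil,\qquad w=\Big\lfloor\frac{d-1}{2g}\Big\rfloor,\qquad D=gw,\qquad \nu=h\Big\lfloor\frac{N}{4gh}\Big\rfloor \enspace ,$$
and let $\gamma=1/(10\sqrt h)$ and $t=\rho k'/3$.
Then $\eps\le\gamma\le1/10$ and
\begin{equation}\label{eq:par}
4k'\le gh\le5k',\quad g\le2000(1+\eps^2m),\quad D\ge\frac d4,\quad \frac N8\le g\nu\le\frac N4 \enspace .
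\end{equation}
It follows that
\begin{equation}\label{eq:gw}
\gamma^2w=\frac{D}{100gh}\ge\frac{D}{500k'}\ge\frac{\ln(N/m)}{4000c},
\qquad\text{so}\qquad Ne^{-\gamma^2w/16}\le\frac{m^2}{N}\le\frac t{16} \enspace .
\end{equation}

\textbf{The instance:}
Let $G$ be a $\nu\times D$ matrix of independent standard Gaussians, and split its columns into $g$ blocks of width $w$.
For $i\in[\nu]$ and $l\in[g]$, let $\xi_{il}\in\{0,\pm1\}^D$ agree with the signs of row $i$ of $G$ on block $l$ and be zero elsewhere.
Write $\phi(v)\in\{0,1\}^{2D}$ for the concatenation of the positive and negative parts of $v$.

The data set contains the $g\nu$ \emph{main points} $\phi(\xi_{il})$.
It also contains $k-k'$ \emph{dummy points}, which equal $1$ on the $2w$ coordinates of the first block and $0$ elsewhere.
We add zero rows and columns to reach size $n\times d$.
The queries are the vectors $\phi(y)$ for $y\in\{\pm1\}^D$.
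A dummy point has inner product $w$ with every query, and a main point has
$$\phi(\xi_{il})\cdot\phi(y)=(w+\xi_{il}\cdot y)/2\in[0,w] \enspace .$$

Let $U$ be the block-diagonal $\nu\times\nu$ matrix whose blocks are the $h\times h$ Sylvester--Hadamard matrix divided by $\sqrt h$.
For $r\in[\nu]$, the ideal query $y_r$ is the sign vector of row $r$ of $UG$.
Since $U$ is orthogonal, $y_1,\ldots,y_\nu$ are independent and uniform.

Call the point $(i,l)$ \emph{planted} for $r$ if $U_{ri}>0$.
Every row of a Sylvester--Hadamard matrix has at least $h/2$ positive entries, so at least $gh/2\ge2k'$ points are planted for each $r$.
Each point is planted for at most $h$ values of $r$.
The product of the signs of two standard Gaussians with correlation $x$ has mean $\frac2\pi\arcsin x$. Hence
$$\E{\xi_{il}\cdot y_r}=\frac{2w}{\pi}\arcsin U_{ri} \enspace ,$$
which is at least $6\gamma w$ for planted points and at most $0$ for the others.
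Call $(i,l)$ \emph{atypical} for $r$ if $\xi_{il}\cdot y_r$ differs from this mean by at least $\gamma w$.

\textbf{Two properties of the data:}
We claim that, with probability at least $1/2$, the matrix $G$ satisfies both of the following.
\begin{enumerate}
\item[(P1)] The number of atypical points, averaged over $r\in[\nu]$, is at most $t/4$.
\item[(P2)] For every $v\in\{0,\pm2\}^D$ with at most $\theta D$ non-zero entries, fewer than $t$ main points have $|\xi_{il}\cdot v|\ge\gamma w$.
\end{enumerate}
The $w$ terms of $\xi_{il}\cdot y_r$ are independent.
By Hoeffding's inequality and~\eqref{eq:gw}, the average in (P1) has expectation at most $2g\nu e^{-\gamma^2w/2}\le t/16$.
Thus (P1) fails with probability at most $1/4$.

For a fixed $v$, the events $|\xi_{il}\cdot v|\ge\gamma w$ are independent, and each has probability at most $2e^{-\gamma^2w/8}$.
By~\eqref{eq:gw}, at least $t'=\lceil t\rceil$ of them occur with probability at most
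$$\left(2e\,g\nu\,e^{-\gamma^2w/8}/t'\right)^{t'}\le e^{-t\gamma^2w/16}\le e^{-\rho D/24000} \enspace .$$
There are at most $(2e/\theta)^{\theta D}\le e^{\rho D/48000}$ choices of $v$.
Since $D\ge1/(4c)$, (P2) also fails with probability at most $1/4$.

\textbf{Fixing the candidates:}
Apply Lemma~\ref{lem:rect} with $P=\lceil\eta d\rceil$ to all $2^D$ queries and to the distribution of $\bX$ given (P1) and (P2).
We identify $\mathcal Q'$ with a subset of $\{\pm1\}^D$ and write $K(y)$ for the candidate set of $y\in\mathcal Q'$.
By the choice of $\eta$,
$$\ln R\le P\ln\big(e(1+L/P)\big)\le\theta^2D/32,\qquad b\le(1+\kappa/\eta)(T+d) \enspace .$$
By~\eqref{eq:par} we have $\nu D\ge Nd/(32g)$.
This gives $T\le64000\,c\,\nu D$ and, since $g\le5k\le5cN$, also $d\le160\,c\,\nu D$.

Let $\mathcal E$ be the event that (P1) and (P2) hold and $\bX\in\mathcal X'$.
The bounds above show that, for small $c$,
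$$\ln\big(1/\Pr{\mathcal E}\big)\le\ln(2R2^b)\le\theta^2\nu D/32 \enspace .$$
Conditioning on $\mathcal E$ multiplies probabilities by at most $1/\Pr{\mathcal E}$.
The conditional law of $(y_1,\ldots,y_\nu)$ therefore has relative entropy at most $\theta^2\nu D/32$ with respect to the uniform law.
By subadditivity of entropy,
\begin{equation}\label{eq:kl}
\frac1\nu\sum_{r=1}^{\nu}\KL(y_r\mid\mathcal E)\le\theta^2D/32 \enspace .
\end{equation}

\textbf{Finding a bad query:}
A uniform element $y$ of $\mathcal Q'$ has $\KL(y)\le\ln R$.
For each $r$, use Marton's inequality to couple both $y$ and $(y_r\mid\mathcal E)$ with the same uniform vector.
Then draw $G$ from its law given $\mathcal E$ and the value of $y_r$.
This yields a coupling of $y$ with $(G\mid\mathcal E)$ for each $r$.

Now choose $r\in[\nu]$ uniformly and draw $(y,G)$ from the $r$th coupling.
Neither marginal depends on $r$.
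Hence $r$ is independent of $y$, and $r$ is independent of $G$, although it need not be independent of the pair.
We bound three expectations.
\begin{itemize}
\item By~\eqref{eq:kl} and concavity of the square root, the expected Hamming distance between $y$ and $y_r$ is at most $2\sqrt{\theta^2D^2/64}=\theta D/4$.
\item Since $r$ is independent of $G$, which satisfies (P1), the expected number of points atypical for $r$ is at most $t/4$.
\item Since $r$ is independent of $y$, the expected number of points of $K(y)$ planted for $r$ is at most $Bh/\nu\le8cgh\le40ck'\le t/4$.
\end{itemize}
By Markov's inequality, there is an outcome $(r,y,G)$ in which the distance is at most $\theta D$ and both numbers are at most $t$.
Fix this outcome.
Its matrix lies in $\mathcal X'$, so the scheme returns $K(y)$ on the query $\phi(y)$.

\textbf{Counting the errors:}
Call a main point \emph{exceptional} if it is atypical for $r$ or has $|\xi_{il}\cdot(y-y_r)|\ge\gamma w$.
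By (P2), there are at most $2t\le k'$ exceptional points.
Every other main point has inner product more than $(1+4\gamma)w/2$ if it is planted, and less than $(1+2\gamma)w/2$ if it is not.

At least $k'$ planted points are not exceptional.
Together with the dummy points they show that $\tau\ge(1+4\gamma)w/2$.
In particular, $z\le(g\nu+k)w\le Nw/2\le N\tau$, as required.
Since $1+2\gamma\le(1-\gamma)(1+4\gamma)$ and $\eps\le\gamma$, every acceptable point is a dummy, exceptional or planted.
The number of acceptable points in $K(y)$ is thus at most
$$(k-k')+2t+t=k-(1-\rho)k' \enspace .$$
The scheme makes $\lceil(1-\rho)k'\rceil$ errors.
This is at least $m$ when $k'=2m$, because $\rho\le1/2$, and when $k'=k$, by the hypothesis on $m$. \qed

\section{Conclusions}

We have determined, up to logarithmic factors, the budget that list-based screening needs to make fewer than $m$ errors on every query.
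For $m$ up to about $d/\log n$, it is $Nd/(1+\eps^2m)$.
Sorted lists gain nothing over $Nd$ from the permitted errors, and dWedge loses a factor of $N$ against the optimum at constant accuracy.
Ordering each list once by exponential times attains the optimum when $\eps^2m\ge1$.
For $m\ge d/\log n$, it matches the known budget of randomized wedge sampling up to a constant factor.

We do not know whether an optimal index can be built in polynomial time without randomness.
It also remains to be tested how pWedge compares with dWedge on real data, which may be far from the worst case.

\begin{thebibliography}{99}

\bibitem{AS} Ageev, A.A., Sviridenko, M.I.: Pipage rounding: a new method of constructing algorithms with proven performance guarantee. J. Comb. Optim. 8(3) (2004)

\bibitem{ABF} Aum\"uller, M., Bernhardsson, E., Faithfull, A.: ANN-Benchmarks: a benchmarking tool for approximate nearest neighbor algorithms. Inf. Syst. 87 (2020)

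\bibitem{Diamond} Ballard, G., Kolda, T.G., Pinar, A., Seshadhri, C.: Diamond sampling for approximate maximum all-pairs dot-product (MAD) search. In: ICDM (2015)

\bibitem{Bruch} Bruch, S.: Foundations of Vector Retrieval. arXiv:2401.09350 (2024)

\bibitem{CW} Cao, P., Wang, Z.: Efficient top-$K$ query calculation in distributed networks. In: PODC (2004)

\bibitem{CN} Cherapanamjeri, Y., Nelson, J.: On adaptive distance estimation. In: NeurIPS (2020)

\bibitem{Cohen} Cohen, E.: Size-estimation framework with applications to transitive closure and reachability. J. Comput. Syst. Sci. 55(3) (1997)

\bibitem{CL} Cohen, E., Lewis, D.D.: Approximating matrix multiplication for pattern recognition tasks. In: SODA (1997)

\bibitem{Ding} Ding, Q., Yu, H.F., Hsieh, C.J.: A fast sampling algorithm for maximum inner product search. In: AISTATS (2019)

\bibitem{ES} Efraimidis, P.S., Spirakis, P.G.: Weighted random sampling with a reservoir. Inf. Process. Lett. 97(5) (2006)

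\bibitem{FLN} Fagin, R., Lotem, A., Naor, M.: Optimal aggregation algorithms for middleware. J. Comput. Syst. Sci. 66(4) (2003)

\bibitem{HRMS} Howard, S.R., Ramdas, A., McAuliffe, J., Sekhon, J.: Time-uniform Chernoff bounds via nonnegative supermartingales. Probab. Surv. 17 (2020)

\bibitem{Liu} Liu, D.: A strong lower bound for approximate nearest neighbor searching. Inf. Process. Lett. 92(1) (2004)

\bibitem{LL} Loh, W.K., Lee, S.: Per-query recall guarantees for approximate nearest neighbor search in dynamic vector databases. arXiv:2611.07579 (2026)

\bibitem{LP} Lorenzen, S.S., Pham, N.: Revisiting wedge sampling for budgeted maximum inner product search. In: ECML PKDD (2020). arXiv:1908.08656

\bibitem{Marton} Marton, K.: A simple proof of the blowing-up lemma. IEEE Trans. Inf. Theory 32(3) (1986)

\bibitem{MNSW} Miltersen, P.B., Nisan, N., Safra, S., Wigderson, A.: On data structures and asymmetric communication complexity. J. Comput. Syst. Sci. 57(1) (1998)

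\bibitem{PT} P\u{a}tra\c{s}cu, M., Thorup, M.: Higher lower bounds for near-neighbor and further rich problems. SIAM J. Comput. 39(2) (2009)

\bibitem{Pham} Pham, N.: Simple yet efficient algorithms for maximum inner product search via extreme order statistics. In: KDD (2021)

\bibitem{RT} Radhakrishnan, J., Ta-Shma, A.: Bounds for dispersers, extractors, and depth-two superconcentrators. SIAM J. Discrete Math. 13(1) (2000)

\bibitem{Tiwari} Tiwari, M., et al.: Faster maximum inner product search in high dimensions. arXiv:2212.07551 (2022)

\bibitem{Yin} Yin, Y.: Simple average-case lower bounds for approximate near-neighbor from isoperimetric inequalities. arXiv:1602.05391 (2016)

\bibitem{Yu} Yu, H.F., Hsieh, C.J., Lei, Q., Dhillon, I.S.: A greedy approach for budgeted maximum inner product search. In: NIPS (2017)

\end{thebibliography}

\end{document}
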